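# Optimal estimation for every monotone loss in homogeneous pure state models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi proved that a single measurement on $n$ samples of a completely unknown pure state is optimal for every monotone function of the fidelity. We determine how far this extends when the state and its estimate lie in an orbit of a compact connected Lie group acting on a finite dimensional space. For every highest weight orbit it holds for all $n$. In fact, under the invariant prior, the fidelity of any measurement is distributed as the optimal fidelity times an independent factor in $(0,1]$. For every other orbit it fails by a fixed amount: for all large $n$, each measurement exceeds the least possible failure probability by a constant at some fidelity threshold.

## 1 Introduction

An unknown quantum state is often known to belong to a structured family, such as the Slater determinants or the fermionic Gaussian states. Many such families are orbits of a group, so the covariant estimation theory of Holevo [1] applies. The optimal measurement in that theory generally depends on the loss function.

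For the family of all pure states, Hayashi [2, Theorem 3] proved that one measurement is optimal for every loss that increases with the Fubini–Study distance. This determines the least mean error and the least failure probability at every radius. His proof uses polar coordinates on projective space. A counterpart for prediction under relative entropy loss was obtained in [3].

The same measurement can be defined on every highest weight orbit, that is, for generalized coherent states [4]. Its implementation is studied in [5]. A standard tensor product argument shows that it maximizes each integer moment of the fidelity; see Sugita [6] and Chiribella and Yang [7] for this argument. Sample complexities of optimal order are known for important families, including fermionic Gaussian states [8]. However, inequalities between moments do not order tail probabilities, so they do not identify the best measurement at a given radius.

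A different route is the majorization theorem of Lieb and Solovej [9] for $\mathrm{SU}(2)$ and the symmetric representations of $\mathrm{SU}(k)$. Their conjectured extension to other groups would imply the part of our Theorem 1(ii) that concerns functions of the fidelity alone. We neither use nor prove that extension.

Which homogeneous pure state models have a measurement that is optimal for all monotone losses? We show that, for large $n$, they are exactly the highest weight orbits.

In §2 we define the model, and in §3 we recall the reduction to covariant measurements. In §4 we treat highest weight orbits. Theorem 1 is an exact finite-sample analogue of Hájek's convolution theorem [10]. Its proof shows that the ratio of the moments of any measurement to the optimal moments is itself a moment sequence. We then calculate the optimal errors (Theorem 2) and treat a larger class of losses for fermions (Theorem 3). In §5 we give the lower bound for all remaining orbits (Theorem 4). The proofs of the theorems are in the Appendices.

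## 2 Homogeneous pure state model

Let a compact connected Lie group $G$ act unitarily on a finite dimensional Hilbert space $\mathcal H$. Fix a pure state $o$ and let $X=Go$ be its orbit, which we assume is not a point. Let $dg$ be the Haar probability measure and $\nu$ the invariant probability measure on $X$. For a unit vector $\psi_x$ representing $x\in X$, put
$$
|x^{(n)}\rangle=\psi_x^{\otimes n},\qquad F(x,y)=|\langle\psi_x|\psi_y\rangle|^2=\cos^2 d_{fs}(x,y).
$$

A *measurement* is a POVM $M$ on $\mathcal H^{\otimes n}$ with outcomes in $X$. Only its compression to the span $\mathcal S_n$ of the vectors $|x^{(n)}\rangle$ matters, and we identify $M$ with this compression. A *loss* is a bounded measurable $G$-invariant function $W(x,y)$ of the true state $x$ and the estimate $y$.

We write $\mathrm E_M$ and $\Pr_M$ for expectation and probability when $x$ has law $\nu$. The Bayes error is $\mathrm E_MW$, and the maximum error is the largest expected loss over $x\in X$.

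**Definition 1.** The model is *coherent* if $X$ is the orbit of a highest weight vector of an irreducible subrepresentation.

**Definition 2.** The *regret* of the model for $n$ samples is
$$
\Delta_n=\inf_M\ \sup_{0\le t\le1}\Big(\Pr\nolimits_M\{F<t\}-\inf_{M'}\Pr\nolimits_{M'}\{F<t\}\Big).
$$

If one measurement is optimal for all nonincreasing functions of $F$, then $\Delta_n=0$.

## 3 Reduction to covariant measurements

A *seed* is an operator $\Xi\ge0$ on $\mathcal S_n$ such that
$$
\int_G g\,\Xi\,g^*\,dg=\mathrm{Id}. \tag{1}
$$
It defines the covariant measurement $B\mapsto\int_{\{g:\,go\in B\}}g\Xi g^*dg$. By invariance, the expected loss of this measurement at every state is
$$
\int_X W(x,o)\,\langle x^{(n)}|\Xi|x^{(n)}\rangle\,\nu(dx). \tag{2}
$$

Conversely, write any measurement as $M(dy)=\sigma_y\operatorname{tr}M(dy)$ with density operators $\sigma_y$. Choose $g_y$ measurably with $g_yo=y$, and put
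$$
\Xi=\int_X g_y^*\sigma_yg_y\,\operatorname{tr}M(dy). \tag{3}
$$
Substitution in (1) and (2) gives the following form of Holevo's quantum Hunt–Stein theorem [1].

**Lemma 1.** *The operator (3) is a seed, and $\mathrm E_MW$ equals (2) for every loss $W$. In particular, the least Bayes error equals the least maximum error.*

## 4 Optimal measurement in coherent models

Let $X$ be coherent. The center of $G$ acts by scalars on the irreducible subrepresentation, so we may take $G$ semisimple and simply connected.

Fix an invariant inner product. Let $\Phi^+$ be the set of positive roots, $\varrho$ half their sum, and $\omega_i$ the fundamental weights. For a dominant weight $\mu$, let $V_\mu$ be the irreducible representation, $d_\mu$ its dimension, and $v_\mu$ a unit highest weight vector.

Let $o$ be represented by $v_\lambda$, where $\lambda=\sum_{i\in I}\lambda_i\omega_i$ with all $\lambda_i>0$. Then $\mathcal S_n\cong V_{n\lambda}$, and by Schur's lemma
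$$
\Pi_n(dy)=d_{n\lambda}\,|y^{(n)}\rangle\langle y^{(n)}|\,\nu(dy)
$$
is a covariant measurement.

We can identify $v_\lambda$ with $\bigotimes_i v_{\omega_i}^{\otimes\lambda_i}$. Hence the *fundamental fidelities*
$$
F_i(go,g'o)=|\langle gv_{\omega_i}|g'v_{\omega_i}\rangle|^2\qquad(i\in I)
$$
are well defined, and $F=\prod_iF_i^{\lambda_i}$. For product states, for example, the $F_i$ are the fidelities of the separate factors.

Let $\tau_\alpha$, $\alpha\in\Phi^+$, be independent exponential variables of mean one, and put
$$
F_i^0=\exp\Big(-\sum_{\alpha\in\Phi^+}\frac{(\omega_i,\alpha)}{(n\lambda+\varrho,\alpha)}\,\tau_\alpha\Big). \tag{4}
$$

**Theorem 1.** *Let $X$ be coherent and $n\ge1$.*

*(i) For every measurement $M$ there is a random vector $(Z_i)\in(0,1]^I$, independent of $(F_i^0)$, such that $(F_i)$ has under $\Pr_M$ the law of $(F_i^0Z_i)$. For $\Pi_n$ all $Z_i$ equal $1$.*

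*(ii) The measurement $\Pi_n$ minimizes the Bayes error and the maximum error for every loss that is a coordinatewise nonincreasing function of $(F_i)$. In particular, $\Delta_n=0$.*

*(iii) Let $W=w(F)$, with $w$ bounded, nonincreasing, and not constant on $(0,1)$. Then $M$ minimizes the Bayes error if and only if $M(dy)=|y^{(n)}\rangle\langle y^{(n)}|\operatorname{tr}M(dy)$.*

The proof is in Appendix A. The law (4) for $\Pi_n$ is a restatement of Weyl's dimension formula. The new assertion in (i) is that this law is a factor of the law for every other measurement.

We next calculate the optimal errors. Let $\Phi_\lambda$ be the set of positive roots with $(\lambda,\alpha)>0$. Its size $D$ is the complex dimension of $X$. For $\alpha\in\Phi_\lambda$ put $c_\alpha=(\varrho,\alpha)/(\lambda,\alpha)$, and let $c_-$ and $c_+$ be the least and greatest of these numbers.

**Theorem 2.** *In a coherent model, for $0<t<1$,*
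$$
\min_M\Pr\nolimits_M\{F<t\}=\Pr\Big\{\sum_{\alpha\in\Phi_\lambda}\frac{\tau_\alpha}{n+c_\alpha}>\log\frac1t\Big\}. \tag{5}
$$
*Moreover, for $0<\epsilon<\pi/2$,*
$$
\min_M\mathrm E_M(1-F)=1-\prod_{\alpha\in\Phi_\lambda}\frac{n+c_\alpha}{n+1+c_\alpha},\qquad
\lim_{n\to\infty}\frac1n\log\min_M\Pr\nolimits_M\{d_{fs}>\epsilon\}=\log\cos^2\epsilon. \tag{6}
$$
*For $0<\delta<1$, let $n_*$ be the least $n\ge1$ for which some measurement achieves $F\ge t$ with probability at least $1-\delta$ at every state. If $\gamma_D(\delta)$ is the upper $\delta$-quantile of the gamma law with shape $D$ and scale $1$, then*
$$
\frac{\gamma_D(\delta)}{\log(1/t)}-c_+\ \le\ n_*\ \le\ \max\Big\{1,\Big\lceil\frac{\gamma_D(\delta)}{\log(1/t)}-c_-\Big\rceil\Big\}. \tag{7}
$$

The proof is in Appendix B. Here are three examples.

| Model | $D$ | The numbers $c_\alpha$ |
|---|---|---|
| All pure states on $\mathbb C^k$ | $k-1$ | $1,\dots,k-1$ |
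| Slater determinants of $r$ fermions in $k$ modes | $r(k-r)$ | $j-i$ for $1\le i\le r<j\le k$ |
| Even pure fermionic Gaussian states in $k$ modes | $k(k-1)/2$ | $2k-i-j$ for $1\le i<j\le k$ |

The first row recovers the mean error $(k-1)/(n+k)$ of [2]. In the other two, (7) gives the sample complexity within an additive $2k$, at every accuracy and confidence level.

In the two fermionic models, the relative position of two states is described by principal angles $\pi/2\ge\theta_1\ge\theta_2\ge\dots\ge0$, with $F=\prod_j\cos^2\theta_j$. Several natural losses are not functions of $F$. Examples are the geodesic distance $(\sum_j\theta_j^2)^{1/2}$ within $X$ and the operator norm error of the covariance matrix, which is proportional to $\sin\theta_1$.

**Theorem 3.** *For Slater determinants and for even pure fermionic Gaussian states, and for every $n\ge1$, the measurement $\Pi_n$ minimizes the Bayes error and the maximum error for every loss that is a coordinatewise nondecreasing function of the principal angles.*

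The proof is in Appendix C.

## 5 Lower bound in non-coherent models

Non-coherent models include real pure states, qubit states on the equator, and maximally entangled states. For phase estimation, Holevo [1] found a measurement that is optimal for all even losses whose nonconstant Fourier coefficients are nonpositive. One might hope for a similar result for monotone losses, at least asymptotically. The next theorem excludes this.

**Theorem 4.** *If $X$ is not coherent, then $\liminf_{n\to\infty}\Delta_n>0$.*

The proof is in Appendix D. It shows first that a measurement which is nearly optimal at very small radii has nearly the error distribution of the square-root measurement. It then improves the square-root measurement by a constant at radii of order $n^{-1/2}$.

By Lemma 1, the bound also holds when failure probabilities are maximized over the true state. Combining Theorems 1 and 4, we obtain a characterization.

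**Corollary.** *For a model as in §2, the following are equivalent.*

1. *The model is coherent.*
2. *For every $n$, one measurement is optimal for all bounded nonincreasing functions of $F$.*
3. *$\liminf_n\Delta_n=0$.*

The restriction to large $n$ in Theorem 4 is necessary. Consider real states in $\mathbb C^k$ with $k\ge3$ and $n=1$. The representation of $\mathrm{SO}(k)$ is irreducible, so the seeds are the positive operators of trace $k$. The operator $\int w(F(x,o))\,|\psi_x\rangle\langle\psi_x|\,d\nu$ has eigenvalue $\int w(F)F\,d\nu$ on $\psi_o$, and eigenvalue $\int w(F)(1-F)\,d\nu/(k-1)$ on its complement. For nonincreasing $w$, the first is at most $\int w(F)\,d\nu/k$ and the second is at least this number. Hence $\Delta_1=0$.

## 6 Conclusion

Among orbits of compact connected groups, Hayashi's theorem holds for all sample sizes precisely for the highest weight orbits. For these, the optimal error distribution is explicit. For the others, no measurement is even asymptotically optimal at all radii.

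Our proofs use purity. We leave open whether highest weight seeds are similarly optimal for estimating the eigenspaces of a mixed state. We also have not calculated the limiting regret in Theorem 4.

# Appendices

## A Proof of Theorem 1

Put $\Lambda=n\lambda$ and let $\Xi$ be the seed (3). By (1), $\sigma=\Xi/d_\Lambda$ is a density operator on $V_\Lambda$.

**Moments.** Let $\mu=\sum_{i\in I}\mu_i\omega_i$ with integers $\mu_i\ge0$. Let $P$ be the orthogonal projection of $V_\Lambda\otimes V_\mu$ onto the copy of $V_{\Lambda+\mu}$ generated by $v_\Lambda\otimes v_\mu$. Define
$$
R:V_\Lambda\to V_{\Lambda+\mu},\qquad R\phi=P(\phi\otimes v_\mu).
$$
We have $\prod_iF_i(go,o)^{\mu_i}=|\langle v_\mu|gv_\mu\rangle|^2$. By Schur's lemma, the Haar average of the projection onto $gv_\Lambda\otimes gv_\mu$ is $P/d_{\Lambda+\mu}$. Thus (2) gives
$$
\mathrm E_M\prod_iF_i^{\mu_i}=\frac{d_\Lambda}{d_{\Lambda+\mu}}\operatorname{tr}\sigma R^*R. \tag{8}
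$$
By Weyl's dimension formula and (4),
$$
\frac{d_\Lambda}{d_{\Lambda+\mu}}=\prod_{\alpha\in\Phi^+}\frac{(\Lambda+\varrho,\alpha)}{(\Lambda+\varrho,\alpha)+(\mu,\alpha)}=\mathrm E\prod_i(F_i^0)^{\mu_i}. \tag{9}
$$
It remains to represent the second factor of (8) as a moment.

**A recursion.** Normalize the raising operators $E_\alpha$ so that $[E_\alpha,E_\alpha^*]$ acts on vectors of weight $\xi$ as $(\xi,\alpha)$. On such vectors the Casimir operator equals
$$
(\xi,\xi+2\varrho)+2\sum_{\alpha\in\Phi^+}E_\alpha^*E_\alpha,
$$
while on $V_\Lambda$ it is the scalar $(\Lambda,\Lambda+2\varrho)$. This is the identity behind Freudenthal's multiplicity formula [11, §22]. For $\phi\in V_\Lambda$ of weight $\Lambda-\beta$ it gives
$$
\sum_{\alpha\in\Phi^+}\|E_\alpha\phi\|^2=q_\Lambda(\beta)\|\phi\|^2,\qquad q_\Lambda(\beta)=(\Lambda+\varrho,\beta)-\tfrac12(\beta,\beta). \tag{10}
$$
If $\phi\ne0$ and $\beta\ne0$, then $q_\Lambda(\beta)>0$, because only multiples of $v_\Lambda$ are killed by all $E_\alpha$.

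The vector $R\phi$ has weight $\Lambda+\mu-\beta$. Also $E_\alpha R=RE_\alpha$, because $E_\alpha v_\mu=0$. Applying (10) in $V_{\Lambda+\mu}$, we get
$$
\big(q_\Lambda(\beta)+(\mu,\beta)\big)\,\|R\phi\|^2=\sum_{\alpha\in\Phi^+}\|RE_\alpha\phi\|^2. \tag{11}
$$

**A Markov chain.** From a unit vector $\phi$ of weight $\Lambda-\beta$ with $\beta\ne0$, jump to $E_\alpha\phi/\|E_\alpha\phi\|$ with probability $\|E_\alpha\phi\|^2/q_\Lambda(\beta)$. These probabilities sum to one by (10). Each jump raises the weight, so the chain reaches the line of $v_\Lambda$ after a bounded number $J$ of steps.

Let $\Lambda-\beta_0,\dots,\Lambda-\beta_{J-1}$ be the weights visited before then. Since $\|Rv_\Lambda\|=1$, iteration of (11) yields
$$
\|R\phi\|^2=\mathrm E\prod_{j<J}\frac{q_\Lambda(\beta_j)}{q_\Lambda(\beta_j)+(\mu,\beta_j)}. \tag{12}
$$
Given the path, take independent exponential variables $s_j$ with rates $q_\Lambda(\beta_j)$, and set
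$$
Z_i=\exp\Big(-\sum_{j<J}(\omega_i,\beta_j)\,s_j\Big).
$$
Each $\beta_j$ is a sum of positive roots, so $0<Z_i\le1$. The law of $(Z_i)$ does not depend on $\mu$, and (12) says that $\|R\phi\|^2=\mathrm E\prod_iZ_i^{\mu_i}$.

The operator $R^*R$ preserves weight spaces, so only the diagonal weight blocks of $\sigma$ enter (8). Diagonalize these blocks, and start the chain at an eigenvector chosen with probability equal to its eigenvalue. Then
$$
\operatorname{tr}\sigma R^*R=\mathrm E\prod_iZ_i^{\mu_i}\quad\text{for all }\mu.
$$
Take $(Z_i)$ independent of $(F_i^0)$. By (8) and (9), $(F_i)$ and $(F_i^0Z_i)$ have the same mixed moments. Both take values in $[0,1]^I$, so they have the same law. For $\Pi_n$ the chain starts at $v_\Lambda$. This proves (i), and (ii) follows from $Z_i\le1$ and Lemma 1.

**Equality.** Put $Z=\prod_iZ_i^{\lambda_i}$ and $F^0=\prod_i(F_i^0)^{\lambda_i}$. If $J\ge1$, the last jump shows that $\beta_{J-1}$ is a root $\alpha$ with $E_\alpha^*v_\Lambda\ne0$. Then $(\lambda,\alpha)>0$, so $Z<1$ almost surely on this event. Consequently
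$$
\Pr\{Z=1\}=\langle v_\Lambda|\sigma|v_\Lambda\rangle=\frac1{d_\Lambda}\int_X\langle y^{(n)}|\sigma_y|y^{(n)}\rangle\operatorname{tr}M(dy).
$$
The variable $F^0$ has a positive density on $(0,1)$. For $w$ as in (iii), it follows that $\mathrm E\,w(zF^0)>\mathrm E\,w(F^0)$ whenever $0<z<1$. Thus $M$ is optimal exactly when $\Pr\{Z=1\}=1$. By the last display, this means $\sigma_y=|y^{(n)}\rangle\langle y^{(n)}|$ almost everywhere. $\square$

## B Proof of Theorem 2

By (4),
$$
-\log F^0=\sum_{\alpha\in\Phi_\lambda}\frac{\tau_\alpha}{n+c_\alpha}.
$$
Theorem 1 now gives (5) and the first formula of (6). The sum $\Gamma=\sum_{\alpha\in\Phi_\lambda}\tau_\alpha$ has the gamma law of shape $D$, and
$$
\frac{\Gamma}{n+c_+}\le-\log F^0\le\frac{\Gamma}{n+c_-}.
$$
Together with Lemma 1, this gives (7). The limit in (6) follows from $\Pr\{\Gamma>s\}=e^{-s}\sum_{j<D}s^j/j!$. $\square$

## C Proof of Theorem 3

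We use the standard matrix coordinates of these models [4, 12]. Outside a null set, the states are parametrized by a complex matrix $Y$. It is $r\times(k-r)$ for Slater determinants, and antisymmetric $k\times k$ for Gaussian states. The following facts hold.

- The state has a representing vector $\chi_Y$ that is a holomorphic polynomial in $Y$, with $\langle\psi_o|\chi_Y\rangle=1$.
- The stabilizer of $o$ acts by $Y\mapsto UYU'$ or by $Y\mapsto UYU^{\mathsf T}$, respectively, with arbitrary unitary $U,U'$.
- This action brings $Y$ to diagonal form, or to $2\times2$ block form, with entries $\sqrt{t_j}$, where $t_j=\tan^2\theta_j$.
- Under $\nu$, the vector $t$ has a density of the form
$$
\prod_j b(t_j)\prod_{i<j}(t_i-t_j)_+^{\,a}, \tag{13}
$$
with $a=2$ or $a=4$, respectively.

The law $\nu_0=d_{n\lambda}F(\cdot,o)^n\nu$ also gives $t$ a density of the form (13), since $F=\prod_j(1+t_j)^{-1}$. Each factor $f$ of (13) satisfies $f(t\vee t')f(t\wedge t')\ge f(t)f(t')$, where the maximum and minimum are coordinatewise. For the pair factors this follows from the log-concavity of $s\mapsto s_+^a$. Hence the density satisfies the same inequality. The continuous FKG inequality [13] states that, under such a density, coordinatewise nondecreasing functions have nonnegative covariance.

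Put $\sigma=\Xi/d_{n\lambda}$. The probability measure in (2) has density $\|\sigma^{1/2}\chi_Y^{\otimes n}\|^2$ with respect to $\nu_0$. Let $u(t)$ be the average of this density over the stabilizer.

The stabilizer can multiply the entries $\sqrt{t_j}$ by independent phases. Averaging the squared norm of a polynomial over these phases removes all cross terms between distinct monomials. So $u$ is a polynomial in $t$ with nonnegative coefficients, and it is nondecreasing. Therefore
$$
\mathrm E_MW=\int Wu\,d\nu_0\ \ge\ \int W\,d\nu_0\int u\,d\nu_0=\mathrm E_{\Pi_n}W.
$$
Lemma 1 gives the statement for the maximum error. $\square$

## D Proof of Theorem 4

In this appendix $n$ is large, and $c,C$ denote positive constants independent of $n$ and of the measurement. We abbreviate $|x^{(n)}\rangle$ to $|x\rangle$. The proof uses Lemmas 2–4, which are proved at the end.

**Scaling.** Give $X$ the induced Fubini–Study metric, with distance $\operatorname{dist}$ and real dimension $m$. Since $X$ is a compact embedded submanifold,
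$$
c\operatorname{dist}(x,y)^2\le1-F(x,y)\le\operatorname{dist}(x,y)^2. \tag{14}
$$
Replace $\nu$ by $\nu_n=n^{m/2}\mathrm{vol}$, and let $V$ be its total mass. Multiply $dg$ by $V$ and divide all seeds by $V$. Then (1) and (2) remain valid.

Put $p_\Xi(x)=\langle x|\Xi|x\rangle$. By (1), every seed satisfies
$$
\operatorname{tr}\Xi Q=V^{-1}\operatorname{tr}Q\quad\text{for all }Q\text{ commuting with }G. \tag{15}
$$
The operator $S=\int|x\rangle\langle x|\,d\nu_n$ commutes with $G$, is invertible on $\mathcal S_n$, and has trace $V$. With $\eta=S^{-1/2}|o\rangle$, the operator $\Xi_0=|\eta\rangle\langle\eta|$ is a seed. It defines the square-root measurement.

Let $h(s)=\min\{1,(2-s)_+\}$ and $h_n(x,y)=h\big(n(1-F(x,y))\big)$, and put
$$
T=\int h_n(x,o)\,|x\rangle\langle x|\,d\nu_n.
$$
Then $0\le T\le S$, and $\operatorname{tr}\Xi T$ is the expectation of $h_n$ for the seed $\Xi$.

Suppose the theorem fails. Along a subsequence there are then seeds $\Xi$ whose failure probability is within $\delta_n\to0$ of the optimum at every threshold. The function $h_n$ is an average of indicators $1\{F\ge t\}$, so
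$$
\operatorname{tr}\Xi T\ge\operatorname{tr}\Xi'T-\delta_n\quad\text{for every seed }\Xi'. \tag{16}
$$

**Step 1: $\operatorname{tr}\Xi T-\operatorname{tr}\Xi_0T\to0$.** This is a stability version of the fact that the square-root measurement maximizes the likelihood [14]. By (15),
$$
\kappa:=\langle o|S^{-1/2}|o\rangle=\operatorname{tr}\Xi_0S^{1/2}=\operatorname{tr}\Xi S^{1/2}.
$$
So $\sigma=S^{1/4}\Xi S^{1/4}/\kappa$ is a density operator and $\xi=\kappa^{-1/2}S^{-1/4}|o\rangle$ is a unit vector. We have
$$
p_\Xi(go)=\kappa^2\langle g\xi|\sigma|g\xi\rangle,\qquad p_{\Xi_0}(go)=\kappa^2|\langle g\xi|\xi\rangle|^2.
$$
In particular $p_\Xi(o)\le\kappa^2=p_{\Xi_0}(o)$, and $\kappa\le C$ by Lemma 2. The inequality $\frac12\|\sigma-|\xi\rangle\langle\xi|\|_1\le(1-\langle\xi|\sigma|\xi\rangle)^{1/2}$ gives
$$
\sup_x|p_\Xi(x)-p_{\Xi_0}(x)|\le\kappa\,\big(\kappa^2-p_\Xi(o)\big)^{1/2}. \tag{17}
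$$

Fix $0<r\le1$. By (14), the set $\{x:n(1-F(x,o))\le r^2\}$ has $\nu_n$-measure at least $cr^m$ and lies within distance $Cr/\sqrt n$ of $o$. The integral of $p_{\Xi_0}-p_\Xi$ over this set is at most $\delta_n$. Lemma 2 therefore gives
$$
\kappa^2-p_\Xi(o)\le Cr+\frac{\delta_n}{cr^m}.
$$
Letting $n\to\infty$ and then $r\to0$, we see that (17) tends to zero. The support of $h_n(\cdot,o)$ has bounded $\nu_n$-measure, which proves Step 1.

**Step 2: some seed $\Xi'$ has $\operatorname{tr}\Xi'T\ge\operatorname{tr}\Xi_0T+c$.** Let $K_n$, $A_n$, $H_n$ be the operators on $L^2(X,\nu_n)$ with the respective kernels
$$
\langle x|y\rangle,\qquad a_n(x,y)=\langle x|S^{-1/2}|y\rangle,\qquad h_n(x,y)\,a_n(x,y).
$$
Then $A_n=K_n^{1/2}$. By (14) and the Schur test, $\|S\|=\|K_n\|\le C$. Lemmas 3 and 4 provide functions $f_n$ such that
$$
\|f_n\|_{L^1(\nu_n)}\le C,\qquad \operatorname{Re}\langle K_nf_n,H_nA_nf_n\rangle\le-c. \tag{18}
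$$
Put
$$
\phi=\int f_n(x)|x\rangle\,d\nu_n,\qquad B=\int g|\phi\rangle\langle\phi|g^*\,dg.
$$
The operator $B$ commutes with $G$. Minkowski's inequality gives $B\le\|f_n\|_1^2\,S$, so $\|B\|\le C$. Since $\langle x|\phi\rangle=(K_nf_n)(x)$ and $\langle y|S^{-1/2}|\phi\rangle=(A_nf_n)(y)$, the substitution $y=g^{-1}o$ yields
$$
\langle\eta|BT|\eta\rangle=\iint\langle\phi|x\rangle\,h_n(x,y)a_n(x,y)\,\langle y|S^{-1/2}|\phi\rangle\,d\nu_n\,d\nu_n=\langle K_nf_n,H_nA_nf_n\rangle. \tag{19}
$$

For $\varepsilon>0$ with $\varepsilon\|B\|\le1$, the operator
$$
\Xi'=(1-\varepsilon B)^{1/2}\,\Xi_0\,(1-\varepsilon B)^{1/2}+\varepsilon|\phi\rangle\langle\phi|
$$
is a seed. Write $(1-\varepsilon B)^{1/2}=1-\varepsilon B/2+\varepsilon^2Q$, where $Q$ is Hermitian, commutes with $G$, and has norm at most $C$. By $0\le T\le S$ and (15),
$$
|\langle\eta|QT|\eta\rangle|^2\le\langle\eta|QSQ|\eta\rangle\langle\eta|S|\eta\rangle=V^{-1}\operatorname{tr}QSQ\le\|Q\|^2.
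$$
Expanding and dropping nonnegative terms, we obtain
$$
\operatorname{tr}\Xi'T\ge\operatorname{tr}\Xi_0T-\varepsilon\operatorname{Re}\langle\eta|BT|\eta\rangle-C\varepsilon^2.
$$
By (18) and (19), a small fixed $\varepsilon$ proves Step 2.

Steps 1 and 2 contradict (16), which proves the theorem. $\square$

For the lemmas we use the coordinates $x_u=\exp_o(u/\sqrt n)$, $u\in\mathbb R^m$, and phases with $\langle\psi_o|\psi_x\rangle\ge0$. Near $o$ we have $\psi_x=(1-\|z\|^2)^{1/2}\psi_o+z$, with $z\perp\psi_o$ depending smoothly on $x$. The differential of $z$ identifies $\mathbb R^m$ isometrically with a real subspace of $\psi_o^\perp$. Let $\Omega$ be the imaginary part of the inner product on this subspace. Taylor expansion of $\log\langle\psi_x|\psi_y\rangle$ at $(o,o)$ gives
$$
\langle x_u|x_v\rangle\to K(u,v):=\exp\big(-\tfrac12|u-v|^2+i\Omega(u,v)\big), \tag{20}
$$
locally uniformly together with all derivatives.

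**Lemma 2.** *Every seed satisfies $p_\Xi\le C$ and $|\nabla p_\Xi|\le C\sqrt n$ on $X$.*

*Proof.* By (20), each fixed derivative $\partial_u^\gamma|x_u\rangle$ has bounded norm for $|u|\le1$. Since $g^*\Xi g\,dg$ is a POVM,
$$
\int_G|\partial_u^\gamma\,p_\Xi(gx_u)|\,dg\le\big\|\partial_u^\gamma\big(|x_u\rangle\langle x_u|\big)\big\|_1\le C_\gamma.
$$
The Sobolev embedding $W^{m+2,1}\subset C^1$ on the unit ball now gives
$$
\int_G\|u\mapsto p_\Xi(gx_u)\|_{C^1}\,dg\le C.
$$
For a given $x$, the elements $g$ with $\operatorname{dist}(go,x)<n^{-1/2}$ form a set of measure at least $c$. For each of them $x=gx_u$ with $|u|<1$, so the integrand is at least $c\,(p_\Xi(x)+n^{-1/2}|\nabla p_\Xi(x)|)$. $\square$

In suitable orthonormal coordinates, $\mathbb R^m$ splits into mutually $\Omega$-orthogonal planes and at most one line. On a plane, identified with $\mathbb C$, we have $\Omega(z,z')=b\operatorname{Im}\bar zz'$ with $0\le b\le1$. On the line we put $b=0$. The kernel on a plane
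$$
e^{-s|z-z'|^2/2+ib\operatorname{Im}\bar zz'}=e^{-s|z|^2/2}\exp\Big(\frac{s+b}2\bar zz'+\frac{s-b}2z\bar z'\Big)e^{-s|z'|^2/2} \tag{21}
$$
is positive semidefinite for $s\ge b$. A Gaussian integration shows that its operator square is a positive multiple of the same kernel with parameter $(s^2+b^2)/(2s)$. The same holds on the line.

Hence the square root $A$ of the operator $K$ on $L^2(\mathbb R^m)$ has kernel $a(u-v)e^{i\Omega(u,v)}$, where
$$
a(u)=\text{const}\cdot\exp\Big(-\frac12\sum_j\Big(1+\sqrt{1-b_j^2}\Big)|u_j|^2\Big)
$$
and $j$ runs over the blocks. Let $H$ be the operator with kernel $h(|u-v|^2)\,a(u-v)\,e^{i\Omega(u,v)}$.

**Lemma 3.** *For every $f\in C_c(\mathbb R^m)$ there are $f_n$, bounded in $L^1(\nu_n)$, such that $\langle K_nf_n,H_nA_nf_n\rangle\to\langle Kf,HAf\rangle$.*

*Proof.* Normal coordinates cover $X$ outside the cut locus, which is a null set. Multiplication by the square root of the Jacobian embeds $L^2(X,\nu_n)$ isometrically in $L^2(\mathbb R^m)$. The Jacobian is bounded and tends to $1$ locally uniformly. Extend all operators by zero, and let $f_n$ correspond to $f$.

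By (20) and the Gaussian bound from (14), the uniformly bounded operators $K_n$ converge strongly to $K$. Hence $A_n\to A$ strongly.

We have $\int|a_n(x,y)|^2\,\nu_n(dy)=\langle x|x\rangle=1$. Thus the kernels of $A_n$ are bounded in $L^2$ on compact subsets of $\mathbb R^m\times\mathbb R^m$. Testing against product functions shows that they converge weakly there to the kernel of $A$.

The same identity, the Cauchy–Schwarz inequality and the Schur test give $\|H_n\|\le C$. Since $h_n(x_u,x_v)\to h(|u-v|^2)$ locally uniformly, $H_n\to H$ in the weak operator topology. Together with the strong convergence of $K_n$ and $A_n$, this proves the lemma. $\square$

**Lemma 4.** *If $X$ is not coherent, then $\langle Kf,HAf\rangle<0$ for some $f\in C_c(\mathbb R^m)$.*

*Proof.* Write $\mathbb R^m=\mathbb C^\ell\oplus\mathbb R^{m'}$, where $\mathbb C^\ell$ is the sum of the planes with $b=1$.

We first show that $m'\ge1$. Otherwise the tangent spaces of $X$ are complex, so $X$ is a compact complex submanifold invariant under the complexification of $G$. By Chow's theorem and Borel's fixed point theorem it contains a highest weight line, and so it is coherent (compare [15]).

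Next, $H$ commutes with $A$. Indeed, two kernels of the form $k_j(u-v)e^{i\Omega(u,v)}$ compose by the rule
$$
(k_1\times k_2)(u)=\int k_1(u-v)k_2(v)e^{i\Omega(u,v)}\,dv.
$$
If $k_1$ and $k_2$ are invariant under rotations of each plane, so is $k_1\times k_2$. All three are then invariant under a simultaneous reflection of the planes. This reflection reverses $\Omega$, so it turns $k_1\times k_2$ into $k_2\times k_1$.

It follows that $\langle Kf,HAf\rangle=\langle A^{3/2}f,HA^{3/2}f\rangle$. If the lemma were false, $H$ would be nonnegative on the closure of the range of $K$.

The operator $K$ is a tensor product over the blocks. The range of its factor on $\mathbb C^\ell$ contains $f_0(z)=e^{-|z|^2/2}$. Its factor on $\mathbb R^{m'}$ is injective. For the line this follows by Fourier transformation. For a plane with $b<1$, it follows by expanding (21) with $s=1$, since the functions $z^i\bar z^je^{-|z|^2/2}$ span a dense subspace of $L^2(\mathbb C)$.

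Thus $H$ would be nonnegative on all vectors $f_0\otimes f'$ with $f'\in L^2(\mathbb R^{m'})$. A Gaussian integration over the $\mathbb C^\ell$ variables then shows that the continuous kernel $k(w-w')e^{i\Omega(w,w')}$ is positive semidefinite, where
$$
k(w)=a(0,w)\,\pi^{-\ell}\int_{\mathbb C^\ell}h(|\zeta|^2+|w|^2)\,e^{-|\zeta|^2}\,d\zeta.
$$
On a line through the origin $\Omega$ vanishes. So, for a unit vector $e\in\mathbb R^{m'}$, the function $t\mapsto k(te)/k(0)$ is a characteristic function by Bochner's theorem.

This function is analytic near $0$. Indeed, for $s=|w|^2<1$, the factor multiplying $a(0,w)$ equals $1$ if $\ell=0$, and otherwise equals
$$
1-\frac1{(\ell-1)!}\int_1^\infty(1-h(y))\,(y-s)^{\ell-1}e^{s-y}\,dy.
$$
A characteristic function that is analytic near $0$ is analytic on the whole real line [16, Chapter 7]. Ours equals $1$ at $0$ and vanishes for $|t|\ge\sqrt2$, which is a contradiction. $\square$
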